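# Multivariate Quantiles from Convex Check Functions: One Extra Coordinate Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether quantile regression extends to vector responses with both of its basic properties intact. A scalar quantile minimizes the expectation of a fixed convex loss, and at a random level it is an exact sample of the response. Geometric quantiles keep the first property and optimal transport quantiles keep the second. We prove that this split is unavoidable in every dimension $d\ge2$: no convex loss on $\mathbb R^d$ has both properties, even for smooth positive densities. If finitely supported distributions are included, no Lipschitz loss has both, convex or not. We then show that a single auxiliary coordinate removes the obstruction. We give an explicit convex loss on $\mathbb R^{d+1}$ whose risk minimizer, with that coordinate deleted, is an exact sampler of every distribution on the unit cube. Excess risk $\delta$ implies $p$-Wasserstein error at most $4(10\delta)^{1/(2\max\{p,d\})}$, with no density assumption. For $p\ge d$, this is optimal among all bounded exact losses up to an absolute constant.

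## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is a basic tool for learning conditional distributions. For a scalar response it rests on two facts. First, each quantile minimizes the expectation of a convex loss, the check function, which does not depend on the unknown distribution. Second, the quantile function transports the uniform law to the law of the response. Together, these facts allow a model that takes the quantile level as an input to be trained by ordinary risk minimization and then used as a sampler (Dabney et al., 2018).

For vector responses, the two facts have been generalized separately. Geometric quantiles (Chaudhuri, 1996) minimize a convex risk, but they do not transport a fixed reference law to the response. Vector and center-outward quantiles (Carlier et al., 2016; Hallin et al., 2021) transport it by construction, but they are defined by a global optimal transport problem. Hallin and Konen (2024) identify these as the two concepts to emerge from half a century of proposals. Generative modeling meets the same difficulty. Ostrovski et al. (2018) observe that coordinatewise check functions yield only comonotone or independent outputs, and they therefore generate one coordinate at a time.

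These failures concern particular losses. To our knowledge, the general question has remained open:

*Is there a convex loss whose risk minimizer transports a fixed reference law to the law of a vector response, whatever that law is?*

We answer it by determining how many coordinates such a loss must predict. The minimum is $1$ when $d=1$ and exactly $d+1$ when $d\ge2$. The paper makes three contributions.

- **Impossibility with $d$ coordinates.** No convex loss works, for any reference law, even on smooth positive densities. The loss need not be continuous in the response or in the noise. A second theorem excludes nonconvex Lipschitz losses.
- **An exact convex loss with $d+1$ coordinates.** We introduce **L**ifted **C**heck-function **R**egression (LCR). It is exact for every distribution, and it converts excess risk into $W_p$ error at the optimal rate for $p\ge d$.
- **Convex approximation of the Knothe–Rosenblatt map.** With only $d$ coordinates, a smooth, strictly convex loss can make the sampling error arbitrarily small, uniformly over distributions. The worst-case error of convex losses on $\mathbb R^d$ thus has infimum zero, and the infimum is not attained.

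## 2 Problem Setup and Notations

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $W_p$ for the $p$-Wasserstein distance under $\|\cdot\|$. Let $x_+=\max\{x,0\}$. The scalar check function is $\rho_\tau(x)=|x|/2+(\tau-1/2)x$. On Euclidean spaces, "almost every" (a.e.) refers to Lebesgue measure.

**Check functions.** Let $Y\sim P$ be a response in $\mathbb R^d$, and let $U\sim\nu$ be independent noise on an arbitrary probability space. A prediction is a point $w$ in a set $\mathcal W\subseteq\mathbb R^k$, where $k\ge d$. Its *output* consists of its last $d$ coordinates. Any other fixed linear readout of rank $d$ reduces to this one by a change of basis.

A *check function* is a jointly measurable real-valued loss $\ell(u,w,y)$. Neither $\ell$ nor $\nu$ may depend on $P$. We call $\ell$ *convex* if $\mathcal W$ is convex and $\ell$ is convex in $w$. The risk at noise value $u$ is
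$$L_P(u,w)=\mathbb E\,\ell(u,w,Y).$$

**Definition 2.1 (Exactness).** A check function is *exact for $P$* if both of the following hold.

1. For $\nu$-a.e. $u$, the risk $L_P(u,\cdot)$ is finite on $\mathcal W$ and has a unique minimizer $q_P(u)$.
2. The map $q_P$ is measurable, and the output of $q_P(U)$ has law $P$.

Uniqueness ensures that the loss determines the quantile, and it rules out the zero loss. For $d=k=1$, the loss $\rho_u(y-w)$ with uniform noise is exact for every $P$ on $[0,1]$.

**Excess risk.** For a measurable predictor $f:u\mapsto f(u)\in\mathcal W$, let $P^f$ be the law of the output of $f(U)$, and define
$$\mathcal E_P(f)=\mathbb E\big[L_P(U,f(U))-L_P(U,q_P(U))\big].$$
A bound on $W_p(P^f,P)$ in terms of $\mathcal E_P(f)$ is called a *calibration inequality*.

## 3 Lifted Check-Function Regression (LCR)

This section defines the loss and compares it with existing constructions.

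### 3.1 Construction and Implementation of LCR

Let $H:[0,1]\to[0,1]^d$ be the Hilbert curve. It is onto, and by Lemma F.1,
$$\big(\|H(t)-H(t')\|/4\big)^d\le|t-t'|.\tag{1}$$
The function $\phi(y)=\min\{t:H(t)=y\}$ is Borel and satisfies $H(\phi(y))=y$. For noise $\tau\sim\mathrm{Unif}(0,1)$ and a prediction $w=(t,g)\in\mathbb R\times\mathbb R^d$, define
$$\ell^\star(\tau,(t,g),y)=\frac12\max\left\{|\phi(y)-t|,\ \Big(\frac{\|y-g\|}{4}\Big)^d\right\}+\Big(\tau-\frac12\Big)(\phi(y)-t).\tag{2}$$
This is a maximum of convex functions plus an affine function, so it is jointly convex in $(t,g)$. Equivalently,
$$\ell^\star=\rho_\tau(\phi(y)-t)+\frac12\Big[\big(\|y-g\|/4\big)^d-|\phi(y)-t|\Big]_+.\tag{3}$$

The first term in (3) drives $t$ to the $\tau$-quantile of $\phi(Y)$. The second penalizes $g$ for being far from responses whose index $\phi(y)$ is close to $t$. By (1), the choice $g=H(t)$ makes this penalty vanish for every $y$ at once. The penalty can therefore determine $g$ without biasing $t$.

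> **Algorithm 1 (LCR).** *Input:* i.i.d. data $(X_i,Y_i)_{i\le n}$ and a class $\mathcal F$ of maps $(x,\tau)\mapsto f(x,\tau)\in[0,1]^{d+1}$.
> 1. Draw independent levels $\tau_i\sim\mathrm{Unif}(0,1)$.
> 2. Compute $\hat f\in\arg\min_{f\in\mathcal F}\sum_i\ell^\star(\tau_i,f(X_i,\tau_i),Y_i)$.
> 3. To sample at $x$, draw a new $\tau$ and return the last $d$ coordinates of $\hat f(x,\tau)$.

### 3.2 Advantages and Limitations of LCR

Each loss term involves one observation and one evaluation of the model, and the objective is convex whenever $\mathcal F$ is. A sample also takes one evaluation, compared with $d$ sequential evaluations for autoregressive quantile networks.

Sampling by inverting a distribution function along the Hilbert curve is a known device (Gerber and Chopin, 2015). One could fit the scalar quantile of $\phi(Y)$ and apply $H$ afterwards, but that readout is nonlinear and not Lipschitz. What is new in (2) is that the sample itself is part of the minimizer of a jointly convex risk.

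The construction has costs. The loss is discontinuous in $y$, and the minimizer inherits the roughness of $H$ and is not rotation equivariant. Section 4.4 gives a smooth, approximate alternative.

## 4 Theoretical Results

We first prove that $d$ coordinates do not suffice and then analyze LCR. All proofs are in the Supplementary Material.

### 4.1 Preliminary Results

The impossibility theorems combine two lemmas. The first is the only place where $d\ge2$ is needed. We use it to find two risks with linearly independent gradients.

**Lemma 4.1 (Dependent gradients).** Let $d\ge2$ and let $O\subseteq\mathbb R^d$ be open. Let $F$ be locally Lipschitz on $O$, and let $\chi$ be Lipschitz with compact support in $O$. If $\nabla\chi$ and $\nabla F$ are linearly dependent a.e., then $\int\chi\,\nabla F=0$.

**Lemma 4.2 (Random tilting).** Let $O\subset\mathbb R^d$ be open and bounded, and let $B\subseteq O$ have positive measure. Let $f_z(g)$ be jointly measurable in $(z,g)\in B\times O$ and $\Lambda(z)$-Lipschitz in $g$, with $\int_B\Lambda<\infty$. Let $F_1,F_2$ be Lipschitz on $O$. Suppose that, for some $\kappa>0$ and a.e. $z\in B$,
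$$|s_1\nabla F_1(z)+s_2\nabla F_2(z)|\ge\kappa|s|\qquad\text{for all }s\in\mathbb R^2.\tag{4}$$
Fix $c>0$. Draw $Z_1,\dots,Z_N$ uniformly from $B$ and $s$ uniformly from $(0,c)^2$, all independently, and put
$$J_N=\frac1N\sum_{i=1}^Nf_{Z_i}+s_1F_1+s_2F_2.\tag{5}$$
Then the probability that some $Z_i$ minimizes $J_N$ over $O$ tends to zero as $N\to\infty$.

An exact loss must place its minimizer on the atoms of a discrete distribution. However, an atom of mass $1/N$ can offset a gradient of size only $O(1/N)$. Under two independent tilts this has probability $O(1/N^2)$, which is too small even after summing over all $N$ atoms. On the line there is only one tilt direction, so the corresponding sum is of order one.

### 4.2 Impossibility with $d$ Coordinates

Let $P_0$ be any distribution on an open set $\Omega\subseteq\mathbb R^d$ with a smooth positive density. Examples are the standard Gaussian law and the uniform law on $(0,1)^d$. Define
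$$\mathcal P(P_0)=\big\{\eta P_0+(1-\eta)K:\ 0<\eta\le1,\ K\text{ has a density in }C_c^\infty(\Omega)\big\}.$$
Every member has a smooth positive density on $\Omega$, with tails proportional to those of $P_0$.

**Theorem 4.3 (Convex losses).** Let $k=d\ge2$ and $\mathcal W\supseteq\Omega$. No convex check function is exact for all $P\in\mathcal P(P_0)$.

The theorem allows any noise space and any measurable dependence on $(u,y)$. It therefore covers random rotations, random norms and response-dependent weights. For the particular case of geometric quantiles, failure of the transport property was known (Hallin and Konen, 2024, Section 4.1). Theorem 4.3 shows that no other convex loss on $\mathbb R^d$ can repair it.

Giving up convexity does not produce a loss that is exact for every distribution either.

**Theorem 4.4 (Lipschitz losses).** Let $k=d\ge2$ and $\mathcal W\supseteq[0,1]^d$. Suppose that each $\ell(u,\cdot,y)$ is Lipschitz on $[0,1]^d$, with a constant that may depend on $(u,y)$. Then $\ell$ is not exact for all finitely supported distributions on $(0,1)^d$.

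**Remark 1.** Some regularity in the prediction is necessary. If $\psi:[0,1]^d\to[0,1]$ is a Borel isomorphism, then the discontinuous loss $\rho_\tau(\psi(y)-\psi(g))$ is exact on the cube.

### 4.3 Exactness and Optimal Calibration with $d+1$ Coordinates

**Theorem 4.5 (Guarantees for LCR).** Let $d\ge1$.

**(a)** The loss $\ell^\star$ is exact for every $P$ on $[0,1]^d$, both on $\mathcal W=\mathbb R^{d+1}$ and on $\mathcal W=[0,1]^{d+1}$.

**(b)** For every such $P$, every measurable $f:(0,1)\to[0,1]^{d+1}$ and every $p\ge1$,
$$W_p(P^f,P)\le4\big(10\,\mathcal E_P(f)\big)^{\frac1{2\max\{p,d\}}}.$$

**(c)** There is a convex check function on $\mathbb R^{d+1}$, globally Lipschitz in the prediction, that is exact for every distribution on $\mathbb R^d$.

Theorems 4.3 and 4.5 together show that the least prediction dimension of an exact convex check function is $d+1$ for every $d\ge2$. This holds on the cube and on $\mathbb R^d$. It holds whether exactness is required for all distributions or only for smooth positive densities.

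On $[0,1]^{d+1}$, the loss $\ell^\star$ takes values in $[0,1]$. The next theorem compares it with every loss normalized in this way.

**Theorem 4.6 (Lower bound on calibration).** Let $\ell$ be a check function with values in $[0,1]$, not necessarily convex and with any $k$. Suppose it is exact for all finitely supported distributions on $[0,1]^d$. For every $\delta\in(0,1]$ and $p\ge1$, there are $P$ and $f$ such that $\mathcal E_P(f)\le\delta$ and
$$W_p(P^f,P)\ge\max\big\{(\delta/8)^{1/(2p)},\ \delta^{1/d}/6\big\}.$$

For $p\ge d$, Theorem 4.5(b) is therefore optimal within a factor of $36$. For $p<d$, its exponent is within a factor of two of the best possible.

The calibration inequality also yields a learning guarantee. Let $P_x$ be the law of $Y$ given $X=x$, and let $\hat P_x$ be the law sampled by Algorithm 1. With independent Rademacher signs $\epsilon_{ij}$, define
$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sum_{j=1}^{d+1}\epsilon_{ij}f_j(X_i,\tau_i).$$

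**Corollary 4.7.** Suppose that $Y\in[0,1]^d$ and that $\hat f$ and the suprema over $\mathcal F$ are measurable. For a fresh covariate $X$,
$$\mathbb E\,W_d^{2d}(\hat P_X,P_X)\le10\cdot16^d\Big(2\sqrt2\,\mathfrak R_n(\mathcal F)+\inf_{f\in\mathcal F}\mathbb E\,\mathcal E_{P_X}(f(X,\cdot))\Big).$$

The two terms are the stochastic error and the approximation error. The bound requires neither a conditional density nor monotonicity of the fitted model.

### 4.4 Approximating the Knothe–Rosenblatt Map with $d$ Coordinates

Let the noise $u$ be uniform on $(0,1)^d$ and fix $h,\lambda>0$. Put $x_j=(g_j-y_j)/h$ and
$$\Psi(x,r)=\tfrac12\log\big(1+2e^{x+r}+e^{2x}\big).$$
Define $\ell^{h,\lambda}(u,g,y)=\ell_1$ through the backward recursion
$$\ell_{d+1}=0,\qquad\ell_j=\Psi(x_j,\lambda\ell_{j+1})-u_jx_j.$$
Let $\xi$ have independent standard logistic coordinates. Let $T_{P,h}$ be the Knothe–Rosenblatt map from the uniform law to the law of $Y+h\xi$. Its $j$-th coordinate is the conditional $u_j$-quantile given the preceding coordinates (Rosenblatt, 1952).

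**Proposition 4.8.** The loss $\ell^{h,\lambda}$ is smooth, and it is strictly convex in $g\in\mathbb R^d$. For every $P$ on $[0,1]^d$, its risk has a unique minimizer $q_P^{h,\lambda}(u)$. For every $u$ and $h$,
$$\lim_{\lambda\downarrow0}\ \sup_P\big\|q_P^{h,\lambda}(u)-T_{P,h}(u)\big\|=0.$$
Consequently, for all $\varepsilon>0$ and $p\ge1$, there are $h$ and $\lambda$ such that the minimizer, clipped to the cube, samples every $P$ on $[0,1]^d$ with $W_p$ error at most $\varepsilon$.

## 5 Conclusion

In dimension two and above, a quantile map cannot both minimize a convex risk on the response space and transport a fixed reference law to every smooth target. Predicting one more coordinate makes the two properties compatible, with optimal calibration in $W_p$ for $p\ge d$. We have not determined the optimal exponent for $p<d$. We also leave open whether an exact convex loss with auxiliary coordinates can be continuous in the response.

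---

# Supplementary Material

Section A discusses further related work. Sections B–E contain the proofs, and Section F states the published results that they use.

## A Related Work

### A.1 Prediction Dimension of Convex Losses

Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) give lower bounds on the number of coordinates a convex loss needs in order to recover a prescribed statistic. Fissler and Ziegel (2016) show that expected shortfall becomes elicitable when a quantile is predicted alongside it. In our problem no statistic is prescribed. Any transport map is acceptable, and only its law over the noise is constrained. The lower bound must therefore exclude all transport maps at once.

### A.2 One-Step Generative Models

Tsimpos et al. (2026) study straight-line flows built from independent source and target samples. They construct such flows for Gaussian endpoints and prove obstructions for well-separated modes. Their obstructions concern conditional-mean velocity fields and already occur on the line. Ours concern arbitrary convex or Lipschitz losses and begin in dimension two. Energy-score regression (Shen and Meinshausen, 2025) recovers multivariate laws, but each loss term couples two evaluations of the generator and is nonconvex in them.

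### A.3 Earlier Techniques Used in the Proofs

Lemma 4.1 uses the classical fact that a Jacobian minor is a divergence. Inequality (6) below is a form of the known relation between the integrated check loss and the continuous ranked probability score (Gneiting and Ranjan, 2011). The first half of Theorem 4.6 is an instance of the square-root barrier for proper losses (Bao and Takatsu, 2024). Proposition 4.8 combines smoothing of the check function (Fernandes et al., 2021) with widely separated coordinate weights, which Carlier et al. (2010) used for transport costs.

## B Proofs for Section 4.1

**Proof of Lemma 4.1.** Fix $i$ and choose $j\ne i$. For smooth $F$, integration by parts cancels the mixed derivatives and gives
$$\int x_j\,(\partial_i\chi\,\partial_jF-\partial_j\chi\,\partial_iF)\,dx=\int\chi\,\partial_iF\,dx.$$
By mollification, the identity extends to locally Lipschitz $F$. The left side vanishes when the gradients are dependent a.e. ∎

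**Proof of Lemma 4.2.** By Rademacher's theorem and independence, the following hold almost surely for every $i$: the functions $F_1$, $F_2$ and $f_{Z_j}$, $j\neq i$, are differentiable at $Z_i$, and (4) holds at $Z_i$. Condition on such points $Z_1,\dots,Z_N$.

If $Z_i$ minimizes $J_N$ over the open set $O$, then
$$\Big|\frac1N\sum_{j\ne i}\nabla f_{Z_j}(Z_i)+s_1\nabla F_1(Z_i)+s_2\nabla F_2(Z_i)\Big|\le\frac{\Lambda(Z_i)}N.$$
Otherwise, a short step opposite to this vector would decrease $J_N$.

By (4), the set of $s$ satisfying this inequality has diameter at most $2\Lambda(Z_i)/(\kappa N)$. Its area is at most the square of its diameter. Put $V=2\Lambda(Z_1)/(\kappa c)$. By a union bound, the probability in question is at most
$$\mathbb E\big[N\min\{1,V^2/N^2\}\big].$$
The integrand tends to zero and is bounded by the integrable variable $V$. Dominated convergence completes the proof. ∎

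## C Proofs for Section 4.2

In both proofs the losses are continuous in the prediction on the sets considered. Minima and Lipschitz constants can thus be computed over countable dense sets, and the events to which we apply Fubini's theorem are measurable.

### C.1 Proof of Theorem 4.3

Suppose that $\ell$ is convex and exact on $\mathcal P(P_0)$. Fix distinct $Q_1,Q_2\in\mathcal P(P_0)$, and write $F_j=L_{Q_j}(u,\cdot)$ and $a_j=q_{Q_j}(u)$.

*Step (i): Finding independent gradients.* Since $Q_1\ne Q_2$, there is a set of $u$ of positive probability on which $a_1$ and $a_2$ are distinct points of $\Omega$ and are the unique minimizers of $F_1$ and $F_2$. Fix such a $u$.

Let $M$ be a Lipschitz constant of $F_2$ near $a_1$. At a differentiability point $x$ near $a_1$, convexity gives
$$\langle\nabla F_2(x),a_2-a_1\rangle\le F_2(a_2)-F_2(x)+M|x-a_1|.$$
Because $F_2(a_2)<F_2(a_1)$, the right side is negative on a small open ball $O\subset\Omega$ centered at $a_1$.

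Since $F_1$ is convex with unique minimizer $a_1$, the function $\chi=(F_1(a_1)+\varepsilon-F_1)_+$ has compact support in $O$ for small $\varepsilon>0$. Hence
$$\int\chi\,\langle\nabla F_2,a_2-a_1\rangle<0.$$
Moreover, $\nabla\chi$ is a.e. a multiple of $\nabla F_1$. By Lemma 4.1, there is a point of $O$ at which $\nabla F_1$ and $\nabla F_2$ exist and are linearly independent.

By Lemma F.2(a), inequality (4) then holds a.e. on a small open cube $D$, for some $\kappa>0$. We may take $\kappa$ and the vertices of $D$ to be rational, and the closed concentric double of $D$ to lie in $\Omega$. There are countably many such pairs $(D,\kappa)$. One pair therefore works for every $u$ in a set $A$ with $\nu(A)>0$. Fix this pair and put $c=\nu(A)/4$.

*Step (ii): An upper bound from tilting.* Let $f_z=\ell(u,\cdot,z)$. Let $m(z)$ be the largest absolute value of $f_z$ at the center and vertices of the doubled cube. By convexity, $-3m(z)\le f_z\le m(z)$ on that cube. The Lipschitz constant of $f_z$ on $D$ is thus at most $C_D\,m(z)$, for a constant $C_D$.

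The risk under $P_0$ is finite, and the density of $P_0$ is bounded below on $D$. Hence $\int_Dm<\infty$ for $\nu$-a.e. $u$.

Form $J_N$ as in (5), with $B=O=D$ and with $u=U$ drawn independently. Let $E_N$ be the event that some $Z_i$ minimizes $J_N$ over $D$. Applying Lemma 4.2 for a.e. $u\in A$ and using bounded convergence gives
$$\limsup_{N\to\infty}\ \mathbb P(E_N)\le1-\nu(A).$$

*Step (iii): A lower bound from exactness.* Fix $N$. Take a smooth probability density supported in the unit ball, and let $K_{z,n}$ be its rescaling to the ball of radius $1/n$ around $z$. For $z_1,\dots,z_N\in D$ and $s\in(0,c)^2$, put
$$P_n=\frac{N^{-1}\sum_iK_{z_i,n}+s_1Q_1+s_2Q_2}{1+s_1+s_2}.$$
For large $n$, this distribution belongs to $\mathcal P(P_0)$. By exactness, $q_{P_n}(U)$ lies within $1/n$ of some $z_i$ with probability at least $1/(1+2c)\ge1-2c$. By the reverse Fatou inequality, this happens for infinitely many $n$ with probability at least $1-2c$.

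Now apply Lebesgue's differentiation theorem to $y\mapsto\ell(u,g,y)$ for each rational $g\in D$. For almost every $(u,z_1,\dots,z_N)$,
$$(1+s_1+s_2)\,L_{P_n}(u,g)\longrightarrow J_N(g)$$
at all such $g$. By Lemma F.2(b), the convergence is locally uniform on $D$. Any limit point in $D$ of the minimizers $q_{P_n}(u)$ therefore minimizes $J_N$ over $D$.

Integrating over $(z_1,\dots,z_N,s)$ gives $\mathbb P(E_N)\ge1-2c=1-\nu(A)/2$ for every $N$. This contradicts Step (ii). ∎

### C.2 Proof of Theorem 4.4

Write $O=(0,1)^d$ and suppose that $\ell$ is exact for all finitely supported laws on $O$. Put $f_y=\ell(u,\cdot,y)-\ell(u,y,y)$ on $\bar O$. By Fubini's theorem, we can fix one $u$ with the following properties.

- **(P1)** For all $y$ in a Borel set $S\subseteq O$ of full measure, $f_y(y)=0$ and $f_y>0$ elsewhere on $\bar O$.
- **(P2)** For every $N$ and a.e. $(a,b,z_1,\dots,z_N,s)\in O^{N+2}\times(0,1)^2$, the function $N^{-1}\sum_if_{z_i}+s_1f_a+s_2f_b$ attains its minimum at one of $a,b,z_1,\dots,z_N$.

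*Step (i): Finding independent gradients.* We claim that $\nabla f_a(z)$ and $\nabla f_b(z)$ are independent on a set of triples $(a,b,z)$ of positive measure. Suppose not. Then there are $a\in S$ and a Borel set $S'\subseteq S$ of full measure such that $\nabla f_a$ and $\nabla f_b$ are dependent a.e. for every $b\in S'$.

Since $C(\bar O)$ is separable, we can choose $b_1,b_2,\dots\in S'$ with $\{f_{b_j}\}$ uniformly dense in $\{f_b:b\in S'\}$. The continuous map $\Theta=(f_{b_j})_{j\ge1}:\bar O\to\mathbb R^{\mathbb N}$ is injective on $S'$. Indeed, distinct $y,y'\in S'$ are separated by $f_y$, and hence by some $f_{b_j}$.

By (P1), the function $\chi=(\varepsilon-f_a)_+$ has compact support in $O$ for small $\varepsilon>0$. Let $\Pi$ be a polynomial in finitely many of the $f_{b_j}$. Then $\nabla(\chi\Pi)$ and $\nabla f_a$ are dependent a.e., so Lemma 4.1 gives
$$\int\Pi\,\chi\,\partial_if_a=0\qquad\text{for each }i.$$
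By the Stone–Weierstrass theorem, the signed measure $\mu_i=\chi\,\partial_if_a\,dx$ has image zero under $\Theta$.

For compact $C\subseteq S'$, injectivity gives $\Theta^{-1}(\Theta(C))\cap S'=C$, so $\mu_i(C)=0$. By inner regularity, $\chi\nabla f_a=0$ a.e. Thus $f_a$ is constant near $a$, which contradicts (P1). This proves the claim.

*Step (ii): Tilting.* By the claim and Fubini's theorem, we can fix $a,b\in S$ with two properties. The gradients of $f_a$ and $f_b$ are independent on a set of positive measure. Also, (P2) holds for every $N$ and a.e. choice of the remaining variables.

Decomposing that set into countably many pieces gives constants $\kappa,\Lambda>0$ and a set $B\subseteq S\setminus\{a,b\}$ of positive measure such that:

- inequality (4) holds on $B$ with $F_1=f_a$ and $F_2=f_b$;
- for $z\in B$, the function $f_z$ is $\Lambda$-Lipschitz and $f_z(a),f_z(b)\ge\kappa$;
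- the diameter of $B$ is at most $\kappa/(4\Lambda)$.

Choose $c\in(0,1)$ with $c(\max f_a+\max f_b)\le\kappa/2$. For $z_i\in B$ and $s\in(0,c)^2$, the function (5) satisfies
$$J_N(z_1)\le3\kappa/4<\kappa\le\min\{J_N(a),J_N(b)\}.$$
Neither $a$ nor $b$ is a minimizer. By (P2), some $Z_i$ then minimizes $J_N$ with probability one, for every $N$. This contradicts Lemma 4.2. ∎

## D Proofs for Section 4.3

### D.1 Proof of Theorem 4.5

Let $T=\phi(Y)$, so that $Y=H(T)$. Let $F$ be the distribution function of $T$ and let $t^*$ be its quantile function.

**Part (a).** For all but countably many $\tau$, the point $t^*=t^*(\tau)$ is the unique minimizer of $\mathbb E\rho_\tau(T-t)$ and lies in the support of $T$. Fix such a $\tau$.

The second term of (3) is nonnegative. By (1), it vanishes for every $y$ at the prediction $(t^*,H(t^*))$, which is therefore a minimizer. Any minimizer $(t,g)$ must have $t=t^*$ and
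$$\big(\|H(T)-g\|/4\big)^d\le|T-t^*|\quad\text{almost surely}.$$
By continuity, this inequality holds with $T$ replaced by any point of its support. Taking that point to be $t^*$ gives $g=H(t^*)$, so the minimizer is unique.

Finally, $t^*(\tau)$ has the law of $T$ when $\tau$ is uniform. Hence $H(t^*(\tau))\sim P$.

**Part (b).** Write $f(\tau)=(t(\tau),g(\tau))$. By (3) and part (a), $\mathcal E_P(f)=\delta_1+\delta_2$. Here $\delta_1$ is the excess scalar check risk of $t(\cdot)$, and
$$\delta_2=\tfrac12\,\mathbb E\Big[\big(\|H(T)-g(\tau)\|/4\big)^d-|T-t(\tau)|\Big]_+\le\tfrac12,$$
with $T$ independent of $\tau$.

*Step (i): The auxiliary coordinate.* Let $G$ be the distribution function of $t(\tau)$. Let $\Delta_x$ be the symmetric difference of $\{\tau:t(\tau)\le x\}$ and $(0,F(x)]$. Then
$$\delta_1=\int_0^1\!\int_{t^*(\tau)}^{t(\tau)}(F(x)-\tau)\,dx\,d\tau=\int_0^1\!\int_{\Delta_x}|F(x)-\tau|\,d\tau\,dx.$$
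On one side of $F(x)$, the set $\Delta_x$ has measure at least $|G(x)-F(x)|$. The inner integral is thus at least $(G(x)-F(x))^2/2$. By the Cauchy–Schwarz inequality,
$$\int_0^1|G-F|\le\sqrt{2\delta_1}.\tag{6}$$
On an enlarged probability space, choose a uniform variable $V$ with $t(\tau)=G^{-1}(V)$ almost surely. Then (6) gives $\mathbb E|t(\tau)-t^*(V)|\le\sqrt{2\delta_1}$.

*Step (ii): Spreading the coupling.* For $r\in(0,1]$, let $V'=(V+r\zeta)\bmod1$, where $\zeta$ is an independent uniform variable. Then $V'$ is uniform, and its conditional density given $\tau$ is at most $1/r$.

Put $T'=t^*(V')$, so that $H(T')\sim P$. Each set $\{v:t^*(v)>x\}$ is an arc of the circle. Its symmetric difference with its rotation by $a$ has length at most $2a$. Integrating over $x\in[0,1]$ and averaging over $a=r\zeta$ gives $\mathbb E|T'-t^*(V)|\le r$.

*Step (iii): The output.* By the density bound, the law of $(\tau,T')$ is at most $1/r$ times the product law of $(\tau,T)$. Therefore
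$$4^{-d}\,\mathbb E\|H(T')-g(\tau)\|^d\le\mathbb E|T'-t(\tau)|+\frac{2\delta_2}r\le\sqrt{2\delta_1}+r+\frac{2\delta_2}r.$$
Take $r=\sqrt{2\delta_2}$, or let $r\downarrow0$ if $\delta_2=0$. The Cauchy–Schwarz inequality gives
$$W_d^d(P^f,P)\le4^d\big(\sqrt{2\delta_1}+2\sqrt{2\delta_2}\big)\le4^d\sqrt{10\,\mathcal E_P(f)}.\tag{7}$$
For $p\le d$, use $W_p\le W_d$. For $p\ge d$, use $W_p^p\le W_d^d$, which holds because the cube has diameter one.

**Part (c).** Cover $\mathbb R^d$ by a sequence of unit lattice cubes in which consecutive cubes touch, allowing repetitions. Define $\tilde H:\mathbb R\to\mathbb R^d$ to be constant on $(-\infty,0]$. After time zero, it alternately spends unit time on the Hilbert curve of the current cube and unit time on the segment leading to the start of the next curve. Then $\tilde H$ is onto, and
$$\|\tilde H(t)-\tilde H(t')\|\le\begin{cases}8|t-t'|^{1/d},&|t-t'|\le1,\\16|t-t'|,&|t-t'|\ge1.\end{cases}$$

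Let $\omega(r)=r^d$ for $0\le r\le1$, and $\omega(r)=1+d(r-1)$ for $r\ge1$. This function is convex, strictly increasing and $d$-Lipschitz. The displayed bounds imply
$$\omega\big(\|\tilde H(t)-\tilde H(t')\|/(16d)\big)\le|t-t'|.$$

In (2), take $\phi(y)=\min\{t\ge0:\tilde H(t)=y\}$ and replace $(\|y-g\|/4)^d$ by $\omega(\|y-g\|/(16d))$. Then subtract the value of the loss at $w=0$. The resulting loss is convex and Lipschitz in $w$, uniformly in $(\tau,y)$, so its risk is finite for every $P$. The proof of (a) applies with the last inequality in place of (1). ∎

### D.2 Proof of Theorem 4.6

We give one construction for each term of the maximum.

*Two-point distributions.* Let $n=\lceil\sqrt{2/\delta}\rceil\le\sqrt{8/\delta}$. For $0\le j\le n$, let $P_j$ put mass $j/n$ at $\mathbf 1=(1,\dots,1)$ and the rest at $\mathbf 0$. Write $f_j=q_{P_j}$ and
$$D_j=\mathbb E\big[\ell(U,f_j(U),\mathbf 1)-\ell(U,f_j(U),\mathbf 0)\big]\in[-1,1].$$
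Since the risk is linear in the distribution,
$$\mathcal E_{P_j}(f_{j+1})+\mathcal E_{P_{j+1}}(f_j)=(D_j-D_{j+1})/n.$$
These $n$ quantities sum to at most $2/n$. Hence $\mathcal E_{P_j}(f_{j+1})\le2/n^2\le\delta$ for some $j$. By exactness, $f_{j+1}$ samples $P_{j+1}$, and
$$W_p(P_{j+1},P_j)=n^{-1/p}\ge(\delta/8)^{1/(2p)}.$$

*Grid distributions.* Choose an even integer $m\in[\delta^{-1/d},3\delta^{-1/d}]$. Let $P$ be uniform on the grid $\{1/m,\dots,1\}^d$, which has $N=m^d$ points.

For a.e. $u$, order the grid recursively. Let $w_j(u)$ be the risk minimizer for the uniform law on the grid with $x_1(u),\dots,x_{j-1}(u)$ removed, and let $x_j(u)$ be its output. By exactness, $x_j(u)$ is one of the remaining points. Only $j-1$ loss terms were removed, and each lies in $[0,1]$. Thus
$$L_P(u,w_j(u))-L_P(u,q_P(u))\le(j-1)/N.$$

For a subset $S$ of the grid of size $N/2$, let $j_S(u)$ be the first $j$ with $x_j(u)\in S$. If $S$ is uniformly random, then $j_S(u)-1$ has mean $(N/2)/(N/2+1)<1$. So for some fixed $S$, the predictor $f(u)=w_{j_S(u)}(u)$ has excess risk at most $1/N\le\delta$.

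The output of $f$ lies in $S$, whereas half the mass of $P$ is at distance at least $1/m$ from $S$. Therefore $W_p(P^f,P)\ge W_1(P^f,P)\ge1/(2m)\ge\delta^{1/d}/6$. ∎

### D.3 Proof of Corollary 4.7

By (2), the loss $\ell^\star$ is the maximum of two functions, each $1$-Lipschitz on $[0,1]^{d+1}$ in the Euclidean norm. Symmetrization and Lemma F.3 show that the expected risk of $\hat f$ exceeds the infimum over $\mathcal F$ by at most $2\sqrt2\,\mathfrak R_n(\mathcal F)$. Apply (7) to $P_x$ and $\hat f(x,\cdot)$, square both sides, and take expectations. ∎

## E Proof of Proposition 4.8

Write $r_j=\lambda\ell_{j+1}$ and $\sigma(x)=e^x/(1+e^x)$.

*Convexity and existence.* The function $2\Psi$ is a log-sum-exp with affinely independent exponent vectors $(0,0)$, $(1,1)$ and $(2,0)$. So $\Psi$ is strictly convex, and it is strictly increasing in $r$. By backward induction, $\ell_j$ is strictly convex in $(x_j,\dots,x_d)$.

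For $r\ge0$, we have $\Psi(x,r)\ge\max\{0,x,(x+r)/2\}$. It follows that
$$\ell_j\ge\min\{u_j,1-u_j\}\,|x_j|,\qquad\ell_j\ge(r_j-|x_j|)/2.$$
A bound on $\ell_1$ thus bounds $x_1$ and $\ell_2$, and successively all of $x$. The risk is therefore coercive and has a unique minimizer $g$.

*Stationarity.* At this minimizer, the chain rule gives
$$\mathbb E\Big[\prod_{i<j}\partial_r\Psi(x_i,r_i)\,\big(\partial_x\Psi(x_j,r_j)-u_j\big)\Big]=0,\qquad j=1,\dots,d.\tag{8}$$
The weights in the product are positive. Uniformly in $r\in[0,1]$, the derivative $\partial_x\Psi(x,r)$ tends to $0$ as $x\to-\infty$ and to $1$ as $x\to\infty$.

Suppose that $r_j\le1$ for all $y$ in the cube. Then (8) confines $g_j$ to a bounded interval depending only on $(u,h)$. This bounds $\ell_j$, so $r_{j-1}\le1$ for small $\lambda$. Start from $r_d=0$ and proceed backward. For small $\lambda$, the minimizer lies in a bounded set independent of $P$, and every $r_j$ is $O(\lambda)$ uniformly in $P$ and $y$.

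*Passing to the limit.* We have $\partial_r\Psi(x,0)=\sigma'(x)$ and $\partial_x\Psi(x,0)=\sigma(x)$. With every $r_j$ set to zero, (8) becomes
$$u_j=\frac{\mathbb E\big[\sigma(x_j)\prod_{i<j}\sigma'(x_i)\big]}{\mathbb E\big[\prod_{i<j}\sigma'(x_i)\big]},\qquad j=1,\dots,d.\tag{9}$$
The right side is the conditional distribution function of the $j$-th coordinate of $Y+h\xi$, given the preceding coordinates. Thus (9) has the unique solution $T_{P,h}(u)$. Its $j$-th coordinate lies in $[0,1]+h\,\sigma^{-1}(u_j)$.

Take any sequences $\lambda_n\downarrow0$ and $P_n$. Along a subsequence, $P_n$ converges weakly to some $P$, and both $q_{P_n}^{h,\lambda_n}(u)$ and $T_{P_n,h}(u)$ converge. The integrands in (8) and (9) are continuous and converge uniformly on the cube. Both limits therefore solve (9) for $P$, so they coincide. This proves the convergence uniformly over $P$.

Clipping to the cube is bounded, is $1$-Lipschitz and fixes $Y$. By bounded convergence, the worst-case $W_p$ error of the clipped minimizer has limit superior at most $h(\mathbb E\|\xi\|^p)^{1/p}$ as $\lambda\downarrow0$. Choosing first $h$ and then $\lambda$ small completes the proof. ∎

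## F Supporting Lemmas

**Lemma F.1 (Hilbert curve; see Sagan, 1994, and Gerber and Chopin, 2015).** There is a continuous surjection $H:[0,1]\to[0,1]^d$ that, for every $m\ge0$, maps each interval $[j2^{-dm},(j+1)2^{-dm}]$ onto a cube of side $2^{-m}$.

To obtain (1), choose $m$ with $2^{-d(m+1)}<|t-t'|\le2^{-dm}$. The points $H(t)$ and $H(t')$ lie in one such cube or in two that touch. Hence $\|H(t)-H(t')\|\le2\cdot2^{-m}\le4|t-t'|^{1/d}$.

**Lemma F.2 (Rockafellar, 1970, Theorems 10.4, 25.5 and 10.8).** Let $O\subseteq\mathbb R^d$ be open and convex.

**(a)** A finite convex function on $O$ is locally Lipschitz and differentiable a.e. Its gradient is continuous on the set where it exists.

**(b)** If finite convex functions on $O$ converge to finite limits on a dense subset, then they converge locally uniformly on $O$ to a convex function.

**Lemma F.3 (Maurer, 2016).** Let $h_1,\dots,h_n:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz in the Euclidean norm. For any class $\mathcal F$ of $\mathbb R^k$-valued maps, any points $v_1,\dots,v_n$, and independent Rademacher signs,
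$$\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_i\,h_i(f(v_i))\le\sqrt2\;\mathbb E\sup_{f\in\mathcal F}\sum_{i,j}\epsilon_{ij}\,f_j(v_i).$$
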